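# Networks with Random Weights and Non-Vanishing Observability Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** The observability radius of a network is the Frobenius norm of the smallest change of its edge weights that hides a mode from the sensors. For independent weights uniform in $[0,1]$, its expectation is known to be $1/n$ for a line with $n$ nodes, and of order $1/n^2$ for a star. We show that this decay can be removed by design, with few sensors. Whenever $C\log n\le p\le n/2$, we construct a network with $n$ nodes, at most $p$ sensors and at most $pn$ edges whose radius is of order $\sqrt p$ with high probability. Within these budgets no topology does better by more than a constant factor, even with weights tuned in $[0,1]$. With random weights, this order is unattainable when $p=o(\log n)$. The construction works for all uniform or Gaussian weights whose mean exceeds their standard deviation in absolute value. For Gaussian weights and regular feedforward networks, we prove that this threshold is sharp: below it, the best expected radius with layers of $p$ nodes is of order $\sqrt p/n$.

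## I. Introduction

The designer of a large network can often choose which nodes interact and where the sensors are, but has little control over the strength of each interaction. The weights may also be altered later, by faults or by an attacker. One would like a topology that keeps the network observable by a margin that does not depend on its size.

The observability radius of Bianchin, Frasca, Gasparri and Pasqualetti [1] measures this margin. Their analysis of random weights identifies two sources of fragility. A large network with small cuts contains a cut that is nearly broken. A large network with many interchangeable parts contains two parts that are nearly identical. Adding edges removes the small cuts, but it creates new ways for signals to cancel. It is therefore unclear whether a large network with random weights and few sensors can be robust at all.

We show that it can. Logarithmically many sensors suffice to make every attack as expensive, up to a constant factor, as disconnecting a node.

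**Related work.** The unstructured distance to unobservability is classical [2]. The network radius was introduced in [1], together with an upper bound on its expectation in terms of disjoint cuts. That paper shows that the line attains the bound, with expected radius $1/n$, and that the star has expected radius of order $1/n^2$. Computing such radii is NP-hard for general affine perturbations [3]. Controllability of random systems, as a yes-or-no property, is studied in [4]. We know of no earlier family in the model of [1] with non-vanishing radius and $n^{o(1)}$ sensors.

Replacing an unreliable wire by a bundle of wires is an idea of von Neumann [5]. Here, however, the state of every wire must remain recoverable. In free probability, the invertibility threshold for a unitary operator with circular noise follows from [6]. We compare our sparse matrices with free operators through [7], [8], and analyze these on Fock space in the spirit of [9]. Our converse uses a signed Kac–Rice formula [10], Finner's inequality [11], and a semigroup argument of Ledoux [12].

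**Contribution.** We prove three results. Let $\mu$ and $\tau$ be the mean and standard deviation of the weights, which are uniform or Gaussian.

First, for $|\mu|>\tau$ and $C\log n\le p<n$, we give an explicit network with at most $p$ sensors, degrees at most $p$, and radius at least $c\sqrt p$ with high probability (Theorem III.3). The weights of [1] satisfy $\mu=\sqrt3\,\tau$. In that model, $O(\log n)$ sensors thus support a radius that grows with $n$.

Second, under the same condition, we determine the order of the largest expected radius over all topologies with at most $dn$ edges and $p$ sensors, for $C\log n\le d\le p\le n/2$. It is $\sqrt d$. Over acyclic topologies with any number of edges, it is $\sqrt p$ (Corollary III.4).

Third, for Gaussian weights and regular feedforward networks, we show that the condition $|\mu|>\tau$ marks a phase transition. When $|\mu|<\tau$, the best expected radius is of order $\sqrt p/n$, and a non-vanishing radius needs more than $\sqrt n/2$ sensors (Theorem IV.4). The main step shows that the sign of a regular Gaussian determinant is exponentially close to unbiased, uniformly in the degree (Theorem IV.2).

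**Paper organization.** Section II presents the model and two elementary bounds. Section III constructs the robust networks and proves their optimality. Section IV establishes the threshold, and Section V lists what remains open.

## II. The Observability Radius of Layered Networks

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $n$ nodes. The edge $(i,j)$ leaves $j$, enters $i$, and has weight $a_{ij}$. Let $\mathcal A_{\mathcal G}$ be the space of real matrices supported on $\mathcal E$, and let $A=[a_{ij}]\in\mathcal A_{\mathcal G}$. The dynamics are
$$x(t+1)=Ax(t),\qquad y(t)=C_{\mathcal O}x(t),$$
where $C_{\mathcal O}$ selects the coordinates in the sensor set $\mathcal O\subsetneq\mathcal V$. Following [1], the *observability radius* is
$$\delta=\min\big\{\|\Delta\|_F:\ \Delta\in\mathcal A_{\mathcal G},\ (A+\Delta)x=\lambda x,\ C_{\mathcal O}x=0,\ \lambda\in\mathbb C,\ x\in\mathbb C^n\setminus\{0\}\big\}.$$
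Our standing assumption is the following.

**(A1)** The weights are independent and identically distributed, with mean $\mu$ and standard deviation $\tau>0$. Their law is either uniform on an interval or Gaussian.

The letters $c,C$ denote positive constants that may change between statements. Unless stated otherwise, they depend only on the weight law. We write $\sigma_{\min}(W)=\min_{\|x\|=1}\|Wx\|$.

A *pattern* is a zero-one matrix. It is *$D$-regular* if it is square with exactly $D\ge1$ ones in each row and column. It is *connected* if its bipartite graph on rows and columns is connected.

A network is *layered* if its nodes are partitioned into $\mathcal V_0=\mathcal O,\mathcal V_1,\dots,\mathcal V_k$, and no edge goes from $\mathcal V_t$ to $\mathcal V_s$ with $s<t-1$. The edges from $\mathcal V_t$ to $\mathcal V_{t-1}$ are *forward* edges, and their weights form the *forward block* $W_t$. A layered network is *feedforward* if all its edges are forward. Let $\delta_t$ be the Frobenius distance from $W_t$ to the real matrices that are supported on the same edges and have a nontrivial kernel.

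**Lemma II.1 *(Radius of layered networks).*** Every layered network satisfies
$$\delta\ge\min_t\delta_t\ge\min_t\sigma_{\min}(W_t).$$
A feedforward network also satisfies $\delta\le\delta_t$ for every $t$. This last inequality remains true if sensors are added outside $\mathcal V_t$.

*Proof.* Let $x$ be an unobservable eigenvector of $A+\Delta$. Let $t\ge1$ be the first index for which its restriction $x_t$ to $\mathcal V_t$ is nonzero. The rows in $\mathcal V_{t-1}$ of the eigenvalue equation read $(W_t+\Delta_t)x_t=0$, where $\Delta_t$ is the corresponding block of $\Delta$. Hence $\|\Delta\|_F\ge\delta_t\ge\sigma_{\min}(W_t)$.

In a feedforward network, a null vector of $W_t+\Delta_t$, extended by zero, is an eigenvector with eigenvalue $0$. It vanishes outside $\mathcal V_t$. ∎

The next bounds follow from the cut argument of [1, Section IV]. They do not require layers.

**Lemma II.2 *(Limits for arbitrary topologies).*** Consider a network with at most $p\le n/2$ sensors and at most $dn$ edges, where $d\ge1$.

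1. We have $\mathbb E[\delta]\le\sqrt{2d(\mu^2+\tau^2)}$. Moreover, $\delta\le\sqrt{2d}$ for every choice of weights in $[-1,1]$.
2. If the graph has no cycles other than self-loops, both bounds hold with $p$ in place of $2d$.
3. If the weights are uniform in $[0,1]$, then $\mathbb E[\delta]\le2\sqrt d\,(4/n)^{1/(4d)}$.

*Proof.* Deleting all edges from a node $j\notin\mathcal O$ to other nodes makes the canonical vector $e_j$ an unobservable eigenvector. Some such node has at most $2d$ outgoing edges, which gives (1). In the acyclic case, some such node sends edges only to itself and to sensors, which gives (2).

For (3), let $K=4d$. At least $n/4$ nodes outside $\mathcal O$ have at most $K$ outgoing edges. For $s\in[0,1]$, each of them has all its outgoing weights below $s$ with probability at least $s^K$, independently of the others. Thus $\Pr(\delta>s\sqrt K)\le e^{-ns^K/4}$, and $\delta\le\sqrt K$ always. Integration gives
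$$\mathbb E[\delta]\le\sqrt K\,\Gamma(1+1/K)\,(4/n)^{1/K}\le\sqrt K\,(4/n)^{1/K}.\qquad∎$$

## III. Networks with Optimal Observability Radius

In this section $|\mu|>\tau$. By Lemma II.1, it suffices to find a square pattern whose random realizations are very rarely close to singular. The complete pattern is a poor candidate, since exchanging two rows shows that its determinant takes both signs with equal probability. We use a pattern whose rows are nearly orthogonal.

### A. Projective blocks

Fix a prime $q$ such that
$$\theta:=\frac{\tau}{|\mu|\sqrt{1-1/q}}<1 .$$
For $r\ge2$, index the rows of $S$ by the hyperplanes of $\mathbb F_q^{r+1}$ through the origin, and its columns by the one-dimensional subspaces. Set $S_{ij}=1$ when $j$ is contained in $i$. Then $S$ is an $m\times m$, $D$-regular pattern, with
$$D=\frac{q^r-1}{q-1},\qquad m=qD+1. \tag{1}$$
Two distinct rows have $D-q^{r-1}$ ones in common. With $J$ the all-ones matrix,
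$$SS^{\mathsf T}=q^{r-1}I+(D-q^{r-1})J,\qquad S^{-1}=q^{1-r}\Big(S^{\mathsf T}-\frac{D-q^{r-1}}{D}J\Big).$$
In particular,
$$\sigma_{\min}(S)^2=q^{r-1}\ge(1-1/q)D,\qquad (S^{-1})_{ji}=1/D\ \text{ whenever }S_{ij}=1. \tag{2}$$

For weights uniform in $[0,1]$ we may take $q=2$. Rows and columns are then labeled by nonzero binary words, and they are joined when their inner product is even.

Let $W$ be the pattern $S$ filled with random weights. A triangle inequality cannot show that $W$ is invertible in the model of [1]. The fluctuation $W-\mu S$ has norm about $2\tau\sqrt D=\sqrt{D/3}$, whereas $\sigma_{\min}(\mu S)\le\sqrt{D/4}$. We remove the factor $2$ with the help of the following known result.

**Lemma III.1 *(Comparison with the free model; [7, Theorem 2.1], [8, Section 2.3]).*** Let $X=Z_0+\sum_e\zeta_eZ_e$, where the $Z_e$ and $Z_0$ are real symmetric $N\times N$ matrices, $N\ge2$, and the $\zeta_e$ are independent with mean $0$ and variance $1$. Let
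$$X_{\rm free}=Z_0\otimes1+\sum_eZ_e\otimes s_e,$$
where $(s_e)$ is a free semicircular family. Let $\sigma^2=\|\sum_eZ_e^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. Suppose that $\|\zeta_eZ_e\|\le R$ for all $e$. For every $t\ge0$, with probability at least $1-2Ne^{-t}$, every eigenvalue of $X$ is within
$$C_0\Big(\sqrt{v\sigma}\,(\log N)^{3/4}+v\sqrt t+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\Big)$$
of the spectrum of $X_{\rm free}$, where $C_0$ is universal. For Gaussian $\zeta_e$, the conclusion holds with $R=0$.

**Lemma III.2 *(Robust invertibility of projective blocks).*** Assume (A1) and $|\mu|>\tau$. For all sufficiently large $m$ of the form (1),
$$\Pr\big(\sigma_{\min}(W)<c\sqrt m\big)\le e^{-cm}.$$

*Proof.* We proceed in three steps.

*(1–The free model)* Let $M=\mu S$ and $E_{ij}=e_ie_j^{\mathsf T}$. All sums below run over the pairs with $S_{ij}=1$. On the full Fock space, a free semicircular family is given by $s_{ij}=\ell_{ij}+\ell_{ij}^*$, where $\ell_e^*\ell_f$ is the identity if $e=f$ and zero otherwise [13]. Identifying $M$ with $M\otimes1$, the free model of $W$ is $W_{\rm free}=M+K+L$, with
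$$K=\tau\sum E_{ij}\otimes\ell_{ij}^*,\qquad L=\tau\sum E_{ij}\otimes\ell_{ij}.$$
Regularity gives $KK^*=L^*L=\tau^2D\,I$. By (2), both $KM^{-1}$ and $M^{-1}L$ have norm at most $\theta$, and
$$KM^{-1}L=\tau^2\sum(M^{-1})_{ji}E_{ij}=\frac{\tau^2}{\mu D}S .$$
This last operator has norm $\tau^2/|\mu|\le\tau$. Now write
$$W_{\rm free}=(I+KM^{-1})\,M\,(I+M^{-1}L)-KM^{-1}L .$$
The three factors are invertible, and $\sigma_{\min}(M)\ge\tau\sqrt D$. For large $m$, it follows that $W_{\rm free}$ is invertible and
$$\|W_{\rm free}^{-1}\|^{-1}\ge g:=(1-\theta)^2\tau\sqrt D-\tau .$$

*(2–The median)* Apply Lemma III.1 to
$$X=\begin{bmatrix}0&W\\W^{\mathsf T}&0\end{bmatrix},$$
whose eigenvalues are the singular values of $W$ and their negatives. By step 1, $X_{\rm free}$ has no spectrum in $(-g,g)$. The parameters are $N=2m$, $\sigma=\tau\sqrt D$, $v=\sqrt2\,\tau$ and, in the uniform case, $R=\sqrt3\,\tau$. Taking $t=\log(8m)$ gives
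$$\Pr\big(\sigma_{\min}(W)\ge g-Cm^{1/3}\log m\big)\ge1/2 .$$
Since $D\ge m/(q+1)$, a median of $\sigma_{\min}(W)$ is at least $2c_1\sqrt m$ for some $c_1>0$ and all large $m$.

*(3–The tail)* Under (A1), each weight is a $\sqrt2\,\tau$-Lipschitz function of a standard Gaussian variable. In the uniform case, this function is an affine image of the Gaussian distribution function. Also, $\sigma_{\min}$ is $1$-Lipschitz for the Frobenius norm. Gaussian concentration around a median [14] yields
$$\Pr\big(\sigma_{\min}(W)<c_1\sqrt m\big)\le e^{-c_1^2m/(4\tau^2)}.\qquad∎$$

### B. The construction and its optimality

**Theorem III.3 *(Robust networks with few sensors).*** Assume (A1) and $|\mu|>\tau$. For all integers $n\ge2$ and $p$ with $C\log n\le p<n$, there is an explicit network with $n$ nodes, at most $p$ sensors, and in- and out-degrees at most $p$, such that
$$\Pr\big(\delta\ge c\sqrt p\big)\ge1-e^{-cp}.$$
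The network can be chosen feedforward. It can also be chosen with all edges bidirectional and a self-loop at every node.

*Proof.* Let $m$ be the largest number of the form (1) with $m\le p$. The next such number is $qm+1$, so $m\ge p/q$. For $C$ large, $m$ exists and Lemma III.2 applies.

Divide the nodes into layers of size $m$, the last one possibly smaller. Place sensors on the first layer. Use $S$ as the pattern of every forward block, deleting columns in the last block if needed. For the bidirectional version, add all reversed edges and all self-loops. In both versions the network is layered, with degrees at most $2D+1\le m$.

Deleting columns does not decrease $\sigma_{\min}$. Lemmas II.1 and III.2 and a union bound give
$$\Pr\big(\delta<c'\sqrt{p/q}\big)\le ne^{-c'p/q},$$
where $c'$ is the constant of Lemma III.2. The right side is at most $e^{-c'p/(2q)}$ when $C\ge2q/c'$. ∎

**Corollary III.4 *(Largest expected radius).*** Assume (A1) and $|\mu|>\tau$, and let $d,p$ be integers with $C\log n\le d\le p\le n/2$. Among networks with $n$ nodes and at most $p$ sensors,
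$$\max_{|\mathcal E|\le dn}\mathbb E[\delta]=\Theta(\sqrt d),\qquad \max_{\mathcal G\text{ acyclic}}\mathbb E[\delta]=\Theta(\sqrt p).$$

*Proof.* The lower bounds follow from Theorem III.3, applied with parameters $d$ and $p$, respectively. The upper bounds are in Lemma II.2. ∎

For weights uniform in $[0,1]$, the logarithmic condition on $d$ cannot be weakened. By Lemma II.2(3), an expected radius of order $\sqrt d$ requires $d=\Omega(\log n)$. Even a non-vanishing expected radius requires $d=\Omega(\log n/\log\log n)$. By Lemma II.2(1), tuning the weights in $[0,1]$ gains at most a constant factor over our random design.

**Remark 1 *(Scale and simultaneous attacks).*** For weights in $[0,1]$, our networks satisfy $\|A\|_2\le p$. With $p$ of order $\log n$, the relative radius $\delta/\|A\|_2$ is therefore at least $c/\sqrt{\log n}$ with high probability, compared with order $1/n$ for the line. Moreover, the proof of Lemma II.1 involves only one forward block. Observability thus survives when all forward blocks are perturbed at once, each by less than $c\sqrt p$ in spectral norm, and all other weights are changed arbitrarily. □

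**Remark 2 *(Other bounded laws).*** For any bounded law with $|\mu|>\tau>0$, take $t=c_2m^{1/4}$ in Lemma III.1, with $c_2$ small, and omit step 3. A block then fails with probability at most $4me^{-c_2m^{1/4}}$. Hence $\delta\ge c\sqrt p$ with probability tending to one, provided $p\ge C\log^4n$. This covers unit weights on links that fail independently with any fixed probability in $(0,1/2)$. □

## IV. A Sharp Threshold: the Case of Regular Feedforward Networks

We now take Gaussian weights and study $|\mu|<\tau$. We first show that no regular pattern can fix the sign of its determinant. We then deduce that every regular block is close to singular.

Let $S$ be an $N\times N$, $D$-regular pattern, and define
$$\mathcal N_i=\{j:S_{ij}=1\},\qquad r_i(x)=\Big(1+\sum_{j\in\mathcal N_i}x_j^2\Big)^{1/2}.$$
Let $\Xi$ have independent standard Gaussian entries on $S$ and zeros elsewhere. We denote the standard Gaussian density and distribution function by $\phi$ and $\Phi$.

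### A. The sign of the determinant

**Lemma IV.1 *(Volume bound).*** If $S$ is connected and $D$-regular, then
$$\int_{\mathbb R^N}\frac1{\max\{1,\|x\|\}}\prod_{i=1}^N\frac{\sqrt D}{r_i(x)}\,dx\le(2\pi e)^{N/2}e^{\varepsilon_DN},$$
where $\varepsilon_D=2(1+\log D)\log(6D^3)/D$.

*Proof.* We fix a small set of coordinates, integrate over the others, and then integrate over that set.

*(1–A small connected set of columns)* Select each column independently with probability $(\log D)/D$. For each row that meets no selected column, add one of its columns. The expected number of chosen columns is at most $N(1+\log D)/D$. Fix a set $T$ of at most this size that meets every $\mathcal N_i$.

The bipartite graph on all rows and the columns in $T$ has at most $|T|$ components. If it has more than one, some column outside $T$ joins two of them, because $S$ is connected. Adding such columns one at a time makes the graph connected, with
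$$|T|\le2N(1+\log D)/D .$$
Fix a rooted spanning tree on $T$ in which adjacent columns share a row.

*(2–Integration outside $T$)* Let $k_i=|\mathcal N_i\cap T|\ge1$ and $w_i^2=1+\sum_{j\in\mathcal N_i\cap T}x_j^2$. Finner's inequality [11] states that
$$\int\prod_iF_i^{1/D}\le\prod_i\Big(\int F_i\Big)^{1/D}$$
for nonnegative $F_i$, when every variable is an argument of exactly $D$ of them and each $F_i$ on the right is integrated over its own arguments. We apply it to $F_i=D^{D/2}r_i^{-D}$ and the variables outside $T$. We have
$$\int F_i=D^{D/2}\pi^{(D-k_i)/2}\frac{\Gamma(k_i/2)}{\Gamma(D/2)}\,w_i^{-k_i}\le(2\pi e)^{D/2}D^{k_i}w_i^{-k_i}.$$
Here we used $\Gamma(D/2)\ge D^{-1/2}(D/(2e))^{D/2}$ and $\pi^{-k_i/2}\Gamma(k_i/2)\le D^{k_i/2}$.

Let $s_j=\log\max\{1,|x_j|\}$, and let $j_0$ be the root of the tree. Since $\sum_ik_i=D|T|$, the integral in the statement is at most
$$(2\pi e)^{N/2}D^{|T|}\int_{\mathbb R^T}e^{-s_{j_0}}\prod_iw_i^{-k_i/D}\,dx_T. \tag{3}$$

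*(3–Integration over $T$)* Let $o_i$ be the difference between the largest and smallest $s_j$ for $j\in\mathcal N_i\cap T$. Since $\log w_i$ is at least the largest of these values,
$$k_i\log w_i\ge o_i+\sum_{j\in\mathcal N_i\cap T}s_j .$$
Each tree edge lies within some $\mathcal N_i$, and each $\mathcal N_i$ contains fewer than $D$ tree edges. Therefore
$$\prod_iw_i^{-k_i/D}\le\prod_{j\in T}e^{-s_j}\prod_{\text{tree edges }\{j,j'\}}e^{-|s_j-s_{j'}|/D^2}.$$
For every real $s$,
$$\int_{\mathbb R}e^{-s_j-|s_j-s|/D^2}dx_j\le2+4D^2\le6D^2,$$
and at the root $\int e^{-2s_{j_0}}dx_{j_0}=4$. Integrating from the leaves to the root bounds (3) by $(2\pi e)^{N/2}(6D^3)^{|T|}$. ∎

**Theorem IV.2 *(Sign of regular Gaussian determinants).*** For every $\nu\in(0,1)$ there is $c_\nu>0$ with the following property. If $S$ is an $N\times N$ connected $D$-regular pattern, and $B$ is a real matrix supported on $S$ with $\|B\|_F^2\le\nu^2DN$, then
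$$\big|\mathbb E[\operatorname{sgn}\det(B+\Xi)]\big|\le e^{-c_\nu N}.$$

*Proof.* Let $M=B+\Xi$, and let $M_i$ and $B_i$ denote rows. We write the expectation as an integral and split it into two parts. Small degrees are treated last.

*(1–An integral formula)* A change of variables gives
$$\operatorname{sgn}\det M=\int_{\mathbb R^N}\det M\,\prod_i\phi(M_ix)\,dx .$$
The absolute value of the integrand has integral at most $1$, so Fubini's theorem applies. The integrand is the determinant with rows $\nabla\Phi(M_ix)$. These rows are independent, so its expectation is the determinant of their expectations. Moreover,
$$\mathbb E[\Phi(M_ix)]=\Phi(h_i(x)),\qquad h_i(x):=\frac{B_ix}{r_i(x)} .$$
Let $\varphi_s$ be the density of the centered Gaussian on $\mathbb R^N$ with covariance $s^2I$. We obtain
$$\mathbb E[\operatorname{sgn}\det M]=\int_{\mathbb R^N}\det\nabla h(x)\,\varphi_1(h(x))\,dx. \tag{4}$$
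Set $\gamma=(\nu^2-1-\log\nu^2)/2>0$.

*(2–The region $\|h\|^2\le\nu^2N$)* In this region,
$$\varphi_1(h)=\nu^Ne^{(\nu^{-2}-1)\|h\|^2/2}\varphi_\nu(h)\le e^{-\gamma N}\varphi_\nu(h).$$
Let $Z(y)$ count the solutions of $h(x)=y$ with $\det\nabla h(x)\ne0$. Suppose that all $y_i$ are nonzero. The solutions counted at the $2^N$ points $(\pm y_1,\dots,\pm y_N)$ are distinct, and all of them solve the $N$ quadratic equations
$$(B_ix)^2-y_i^2r_i(x)^2=0 .$$
They are nondegenerate solutions, since the gradient of the $i$-th equation there is $2r_i^2h_i\nabla h_i$. By Bézout's theorem there are at most $2^N$ of them.

Thus the average of $Z$ over sign changes is at most $1$. The area formula and the symmetry of $\varphi_\nu$ give
$$\int|\det\nabla h|\,\varphi_\nu(h)\,dx=\int Z(y)\,\varphi_\nu(y)\,dy\le1 .$$
This region contributes at most $e^{-\gamma N}$ to (4) in absolute value.

*(3–The region $\|h\|^2>\nu^2N$)* Let $u_i$ agree with $x/r_i$ on $\mathcal N_i$ and vanish elsewhere, so that $\|u_i\|<1$. Then $\nabla h_i=Q_i/r_i$, where $Q_i=B_i(I-u_iu_i^{\mathsf T})$. The matrix $Q$ with these rows satisfies $\|Q\|_F\le\|B\|_F$. Also $|Q_ix|=|B_ix|/r_i^2\le\|B_i\|$. Hence
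$$\sigma_{\min}(Q)\le\frac{\nu\sqrt{DN}}{\max\{1,\|x\|\}} .$$
By the arithmetic–geometric mean inequality, the product of the other singular values is at most $\sqrt e\,(\nu^2D)^{(N-1)/2}$. It follows that
$$|\det\nabla h(x)|\le\frac{\sqrt{eN}\,\nu^N}{\max\{1,\|x\|\}}\prod_i\frac{\sqrt D}{r_i(x)} .$$
In this region $\varphi_1(h)\le(2\pi)^{-N/2}e^{-\nu^2N/2}$. By Lemma IV.1, its contribution to (4) is at most $\sqrt{eN}\,e^{(\varepsilon_D-\gamma)N}$ in absolute value.

Since $\varepsilon_D\to0$ and $N\ge D$, there is $D_0$, depending only on $\nu$, such that the two contributions total at most $e^{-\gamma N/2}$ whenever $D>D_0$.

*(4–Small degrees)* The function $\operatorname{sgn}\det$ is odd in each row. Its integral is therefore unchanged if the density of each row is replaced by its odd part. For row $i$, this part has $L^1$ norm $2\Phi(\|B_i\|)-1$. At least half of the rows satisfy $\|B_i\|^2\le2D$. For $D\le D_0$, this gives
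$$\big|\mathbb E[\operatorname{sgn}\det M]\big|\le\big(2\Phi(\sqrt{2D_0})-1\big)^{N/2}.\qquad∎$$

### B. The observability radius below the threshold

**Lemma IV.3 *(Distance of a regular block to singularity).*** Let $W=\mu S+\tau\Xi$, where $S$ is any regular $p\times p$ pattern and $|\mu|<\tau$. Let $\delta_W$ be the Frobenius distance from $W$ to the singular matrices supported on $S$. Then
$$\mathbb E[\delta_W]\le\frac{C\tau}{\sqrt p},\qquad \Pr\Big(\delta_W\le\frac{u\tau}{\sqrt p}\Big)\ge cu\quad\text{for }0\le u\le1,$$
where $c$ and $C$ depend only on $\mu/\tau$.

*Proof.* By scaling, let $\tau=1$. Let $f(\Xi)=\operatorname{sgn}\det W$. A regular pattern contains a perfect matching, so $|f|=1$ almost surely. Write $f=\sum_\ell f_\ell$ for its Hermite expansion by degree. With $\Xi'$ an independent copy of $\Xi$, let
$$T_\rho f(\Xi)=\mathbb E_{\Xi'}\Big[f\big(\rho\Xi+\sqrt{1-\rho^2}\,\Xi'\big)\Big]=\sum_\ell\rho^\ell f_\ell(\Xi).$$
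Norms of functions refer to the law of $\Xi$.

*(1–The sign has high degree)* Fix $\rho>0$ so small that
$$\nu:=\frac{|\mu|+2\rho}{\sqrt{1-\rho^2}}<1 .$$
First suppose that $S$ is connected, with size $N$ and degree $D$. With probability at least $1-e^{-N/2}$, we have $\|\Xi\|_F\le2\sqrt{DN}$. On this event, Theorem IV.2 applies to $B=(\mu S+\rho\Xi)/\sqrt{1-\rho^2}$. Therefore
$$\|T_\rho f\|_2^2\le e^{-N/2}+(1-e^{-N/2})e^{-2c_\nu N}.$$
The right side is below $1$ for every $N\ge1$ and decays exponentially. It is thus at most $e^{-2bN}$, for some $b>0$ depending only on $\mu$.

For general $S$, the function $f$ is, up to a fixed sign, a product of independent factors, one for each component. Hence
$$\|T_\rho f\|_2^2=\sum_\ell\rho^{2\ell}\|f_\ell\|_2^2\le e^{-2bp}. \tag{5}$$

*(2–The expectation)* Let $g=f\delta_W$. A segment joining matrices with determinants of opposite signs contains a singular matrix. It follows that $g$ is $1$-Lipschitz, and so
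$$\sum_\ell\ell\,\|g_\ell\|_2^2=\mathbb E\|\nabla g\|^2\le1 .$$
Let $\ell_0=bp/(2\log(1/\rho))$. By (5), $\sum_{\ell\le\ell_0}\|f_\ell\|_2^2\le e^{-bp}$ and $|f_0|\le e^{-b}$. The Cauchy–Schwarz inequality gives
$$\mathbb E[\delta_W]=\mathbb E[fg]\le|f_0g_0|+\Big(\sum_{\ell\ge1}\frac{\|f_\ell\|_2^2}{\ell}\Big)^{1/2}\le e^{-b}\,\mathbb E[\delta_W]+\Big(e^{-bp}+\frac1{\ell_0}\Big)^{1/2}.$$
Since $\mathbb E[\delta_W]\le\mathbb E\|W\|_F<\infty$, the first claim follows.

*(3–Small distances)* Let $\rho_1=\rho^{1/p}$. Jensen's inequality and (5) give $\|T_{\rho_1}f\|_2\le e^{-b}$. Also
$$\alpha:=\arccos\rho_1\le\sqrt{2\log(1/\rho)/p},$$
because $\cos\alpha\le e^{-\alpha^2/2}$ on $[0,\pi/2]$.

For $\epsilon>0$, let $g_\epsilon=f\min\{\delta_W,\epsilon\}$ and $P=\Pr(\delta_W\le\epsilon)$. Then $g_\epsilon$ is $1$-Lipschitz and $\mathbb E\|\nabla g_\epsilon\|\le P$. At each point of the path $\Xi\cos s+\Xi'\sin s$, position and velocity are independent standard Gaussians. Integrating over $0\le s\le\alpha$, as in [12], gives
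$$\|g_\epsilon-T_{\rho_1}g_\epsilon\|_1\le\alpha P .$$
Since $T_{\rho_1}$ is self-adjoint,
$$\epsilon(1-P)\le\mathbb E[fg_\epsilon]=\mathbb E[f(g_\epsilon-T_{\rho_1}g_\epsilon)]+\mathbb E[g_\epsilon T_{\rho_1}f]\le\alpha P+\epsilon e^{-b}.$$
Thus $P\ge(1-e^{-b})\epsilon/(\epsilon+\alpha)$. Taking $\epsilon=u/\sqrt p$ proves the second claim. ∎

A feedforward network is *regular of width $p$* if every layer has $p$ nodes and every forward block has a regular pattern. The patterns and their degrees may differ between blocks. For $n\ge2p$ divisible by $p$, let $R(n,p)$ be the largest expected radius of such a network with $n$ nodes.

**Theorem IV.4 *(Sharp threshold for regular feedforward networks).*** Let the weights be independent Gaussians with mean $\mu$ and standard deviation $\tau$.

1. If $|\mu|>\tau$, then $R(n,p)=\Theta(\sqrt p)$ for all widths $p\ge C\log n$ of the form $m$ in (1).
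2. If $|\mu|<\tau$, then $R(n,p)=\Theta(\sqrt p/n)$ for all widths $p$.
3. If $|\mu|<\tau$, and sensors are added anywhere to a regular feedforward network so that their total number is at most $\sqrt n/2$, then $\mathbb E[\delta]\le C/\sqrt n$.

*Proof.* For the widths in statement 1, the feedforward network of Theorem III.3 is regular. The matching upper bound is Lemma II.2(2).

Now let $|\mu|<\tau$, and suppose that $k\ge1$ layers contain no sensor. By Lemma II.1, $\delta$ is at most the minimum of the $k$ corresponding independent distances $\delta_t$. We integrate its tail, splitting at $\tau/\sqrt p$, and use Lemma IV.3:
$$\mathbb E[\delta]\le\frac{\tau}{\sqrt p}\int_0^1e^{-cku}\,du+(1-c)^{k-1}\frac{C\tau}{\sqrt p}\le\frac{C'}{k\sqrt p}.$$
In statement 2, $k=n/p-1\ge n/(2p)$, which gives the upper bound. In statement 3, $p\le\sqrt n/2$, so $k\ge n/p-\sqrt n/2\ge\sqrt n$.

For the lower bound in statement 2, use complete blocks. A $p\times p$ matrix $W$ with independent Gaussian entries of variance $\tau^2$ and arbitrary means satisfies [15]
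$$\Pr(\sigma_{\min}(W)\le\epsilon)\le2.35\,\epsilon\sqrt p/\tau .$$
Lemma II.1 and a union bound give $\Pr(\delta\le\epsilon)\le2.35\,\epsilon n/(\tau\sqrt p)$. Integration yields $\mathbb E[\delta]\ge\tau\sqrt p/(5n)$. ∎

Below the threshold, the best regular feedforward network of a given width has the same $1/n$ decay as the line. Above it, a logarithmic width removes the dependence on length.

## V. Conclusion

Random weights do not force the observability radius of a large network to vanish. When their mean exceeds their standard deviation, as in the model of [1], a chain of projective blocks with logarithmically many sensors reaches the largest radius allowed by its number of edges, up to a constant factor. For Gaussian weights and regular feedforward networks, this condition on the weights is sharp.

Our lower bound for arbitrary topologies concerns the number of edges. We do not determine whether denser networks with feedback can be robust with far fewer than $\log n$ sensors. We also leave open the critical case $|\mu|=\tau$, and the extension of Theorem IV.4 to irregular patterns, networks with feedback, and non-Gaussian weights. The constants in our bounds have not been optimized.
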